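# The Control Effort of Resilient Formation with Bounded Inputs: Growth with Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Usevitch, Garg and Panagou study formation control with bounded inputs against $F$-local adversaries, on acyclic graphs of in-degree at least $r=3F+1$. We ask how far their pointwise input bound can be strengthened to a bound on the total distance travelled, for discrete-time single integrators. Suppose first that the leaders may move separately before settling. Fix $r$ and $F$ with $(2j+1)F<r\le(2j+3)F$ for an integer $j\ge1$. On the worst graphs with $n$ agents, the optimal gain from leader travel to follower travel is of order $n^{1/j}$, up to a factor $(\log n)^{1/j}$ that is absent when $r\le(2j+2)F$. On the worst graphs with $\lambda$ leaders it is $\Theta(\lambda^{1/j})$. The lower bounds hold for every deterministic causal protocol. Suppose next that the leaders rest, but followers can be stalled temporarily. Then, for every fixed $r\ge3F+1$, the worst-case travel is exponential in $n$ for every time-invariant memoryless finite-time law, and also for the original discrete-time norm-based controller.

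## I. Introduction

A resilient formation controller is normally judged by whether the behaving agents reach their places. Vehicles also carry limited fuel, and an adversary who cannot prevent convergence may still be able to exhaust it.

The controllers of [1] respect an input bound and operate on Resilient Directed Acyclic Graphs (RDAGs) with parameter $3F+1$. Later work has weakened the conditions needed for convergence. Strong $(2F+1)$-robustness permits finite-time tracking, with bounded inputs, of leaders that move in unison [2]. Time-varying graphs and multi-hop relays are treated in [3], [4], [5]. These results concern convergence and tracking error. Energy budgets for formations without adversaries are studied in [6].

The closest earlier work is in distributed computing. Dolev and Rajsbaum [7] bound how often a repeated consensus decision must change when its inputs change. Dolev and Hoch [8] count the changes that Byzantine processes can force. Angluin, Fischer and Jiang [9] allow inputs to change finitely often before stabilizing, as our leaders do. To our knowledge, the growth of this cost with the size of a multi-hop network under $F$-local attack has not been determined.

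This paper contributes the following.

(i) For $r>(2j+1)F$, a relay protocol keeps each follower's travel below the initial diameter plus the $\ell_j$ norm of the behaving leaders' travel, at any depth.

(ii) For $r\le(2j+3)F$, no deterministic causal protocol improves the resulting exponent $1/j$. The optimal exponent is therefore $1,\frac12,\frac13,\dots$, with steps exactly at $r=3F+1,\ 5F+1,\ 7F+1,\dots$. At the parameter of [1], the worst-case gain is $\Theta(n)$.

(iii) For fixed $F$, a worst-case gain independent of $n$ is possible exactly when $r=\Omega(\log n)$.

(iv) With resting leaders and temporary stalls, a broad class of sensing-only laws has worst-case travel exponential in $n$, for every fixed $r\ge 3F+1$.

Each attack uses only $F$ adversaries in total, and they obey the input bound. The lower bounds need either leader transients or stalls. Neither is modeled in [1], so our results limit its extensions and do not contradict it.

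Section II states the problem. Sections III and IV treat moving leaders and stalled followers. Section V gives an example, and Section VI concludes.

## II. Modeling and Problem Formulation

### A. Notation

Let $\mathcal D=(\mathcal V,\mathcal E)$ be a digraph, and let $\mathcal V_i$ be the set of in-neighbors of agent $i$. The leaders form a set $\mathcal L$, and the other agents are followers. Fix $F\ge1$. A set $\mathcal A$ is *$F$-local* if $|\mathcal V_i\cap\mathcal A|\le F$ for all $i\notin\mathcal A$.

States lie in $\mathbb R^p$ with an arbitrary norm. We write $\operatorname{sat}(x)=x\min\{1,u_M/\|x\|\}$, with $\operatorname{sat}(0)=0$.

### B. Problem Definition

As in [1], $\tau_i$ is the position of agent $i$ minus its formation offset, and
$$\tau_i[t+1]=\tau_i[t]+u_i[t],\qquad \|u_i[t]\|\le u_M .$$
An unknown $F$-local set $\mathcal A$ of adversaries may move and communicate arbitrarily. The other agents are *behaving*.

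Behaving leaders follow externally given trajectories that obey the input bound. These trajectories may differ for a finite time, after which they all rest at one point $\tau_L$. We call such an execution *admissible*.

A *protocol* specifies the messages that behaving agents send to their out-neighbors, and the inputs of behaving followers. It is deterministic and causal: each agent acts on its own past and present states and on what it has received. Memory, message size and knowledge of the graph are unrestricted. A protocol is *resilient* if $\tau_i[t]\to\tau_L$ for every behaving follower in every admissible execution.

The *effort* of agent $i$ is $J_i=\sum_t\|u_i[t]\|$. Let $\Delta$ be the diameter of the set of initial states of the behaving agents.

**Definition 1.** A resilient protocol has *gain* $g\ge0$ on $\mathcal D$ if, for some function $c$,
$$J_i\le g\max_{v\in\mathcal L\setminus\mathcal A}J_v+c(\Delta)$$
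for all behaving followers $i$ and all admissible executions. The infimum of $g$ over resilient protocols is $\Gamma(\mathcal D)$.

### C. Graph Theoretical Conditions

**Definition 2.** An *RDAG with parameter $r$* has a partition into levels $\mathcal S_0=\mathcal L,\mathcal S_1,\dots,\mathcal S_m$, with $m\ge1$ and each level of size at least $r$. Leaders have no in-neighbors. Each follower has at least $r$ in-neighbors, all in earlier levels.

The in-degree condition is used in the proofs of [1], and we make it explicit. Unless stated otherwise, $r\ge3F+1$.

Let $G(n)$ be the supremum of $\Gamma$ over RDAGs with parameter $r$ and at most $n$ agents. Let $G_{\mathcal L}(\lambda)$ be the supremum over those with at most $\lambda$ leaders.

## III. Moving Leaders

### A. Filtering Algorithm and Control Law

The following protocol is a variant of certified propagation [10], [2], with the acceptance threshold raised from $F+1$ to $|\mathcal V_i|-F$. Agents share a clock and a coordinate frame, and know their own level.

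**Algorithm 1.**

1. At time $t$, each leader $v$ sends the report $y_v[t]=\tau_v[t]$, marked with the index $t$.
2. At time $t+l$, each follower $i\in\mathcal S_l$ examines the reports of index $t$, at most one per in-neighbor. If at least $|\mathcal V_i|-F$ of them equal one point $z$, it sets $y_i[t]=z$. Otherwise it sets $y_i[t]=\bot$. It sends $y_i[t]$ with index $t$.
3. Each follower applies $u_i=\operatorname{sat}(z-\tau_i)$, where the target $z$ is its latest report other than $\bot$. Until it has a target, it stays still.

The point in step 2 is unique because $|\mathcal V_i|>2F$.

### B. Convergence and Effort Analysis

Fix a behaving follower $i$. Let $z_1,z_2,\dots$ be its reports other than $\bot$, with indices $t_1<t_2<\cdots$. Define
$$Q_k=\{v\notin\mathcal A:\ y_v[t_k]=z_k\}.$$

**Lemma 1.** If $r>(2j+1)F$, then any $2j$ of the sets $Q_k$, with repetition allowed, have a leader in common.

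*Proof.* All the sets contain $i$. Let $v$ be any follower that belongs to all of them. It has at least $r-F>2jF$ behaving in-neighbors. By step 2, each set omits at most $F$ of these. Hence some in-neighbor of $v$ belongs to all the sets. Repeating this step leads to a leader. ∎

**Theorem 1.** Let $j\ge1$ be an integer and $r>(2j+1)F$. On every RDAG with parameter $r$, Algorithm 1 brings each behaving follower $i$ to $\tau_L$ in finite time, and
$$J_i\le\Delta+\Big(\sum_{v\in\mathcal L\setminus\mathcal A}J_v^{\,j}\Big)^{1/j}. \tag{1}$$
In particular, $G(n)\le n^{1/j}$ and $G_{\mathcal L}(\lambda)\le\lambda^{1/j}$.

*Proof.* For every index $t$ after the behaving leaders have settled, induction on the level gives $y_i[t]=\tau_L$. Step 3 then gives finite-time convergence.

Each input reduces the distance to the current target by its own norm. A change of target increases that distance by at most the size of the change. Hence $J_i\le\Delta+\sum_kd_k$, where
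$$d_1=\max\{0,\|z_1-\tau_i[0]\|-\Delta\},\qquad d_k=\|z_k-z_{k-1}\|\quad(k\ge2).$$

Put $t_0=0$, $Q_0=Q_1$ and $H_k=\mathcal L\cap Q_{k-1}\cap Q_k$. A leader in $H_k$ travels at least $d_k$ between times $t_{k-1}$ and $t_k$. By Lemma 1, any $j$ of the sets $H_k$ intersect. Therefore
$$\Big(\sum_kd_k\Big)^j\le\sum_{k_1,\dots,k_j}d_{k_1}\cdots d_{k_j}\,|H_{k_1}\cap\dots\cap H_{k_j}|
=\sum_{v\in\mathcal L\setminus\mathcal A}\Big(\sum_{k:\,v\in H_k}d_k\Big)^j\le\sum_{v\in\mathcal L\setminus\mathcal A}J_v^{\,j}.\qquad∎$$

The last count adapts the standard bound on the load of a quorum system [11].

### C. Lower Bounds

We first show that a follower can be made to alternate between two hypotheses about who is adversarial. The attacker rotates through many such pairs, which spreads the cost over the behaving leaders.

**Lemma 2.** Let $i$ be a follower, and let $\mathcal A,B_1,C_1,\dots,B_\nu,C_\nu$ be $F$-local sets not containing $i$. Suppose each leader outside $\mathcal A$ lies outside $B_s\cup C_s$ for at most $\rho\nu$ values of $s$. Then $\Gamma(\mathcal D)\ge1/\rho$.

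*Proof.* Fix a resilient protocol, an even integer $K\ge2$, and a point $b$ with $\|b\|=\delta\in(0,u_M]$. All agents start at $0$, and all run the protocol faithfully. We choose only the leader trajectories.

There are $\nu$ phases of $K$ stages each. In an odd stage of phase $s$, put $(X,z)=(B_s,b)$. In an even stage, put $(X,z)=(C_s,0)$. At the start of the stage, the leaders outside $X$ step to $z$, and the other leaders stay where they are.

If this stage lasted forever, the execution would be admissible with adversary set $X$ and $\tau_L=z$. By resilience and causality, $\tau_i$ therefore comes within $\delta/(2\nu K)$ of $z$ at some finite time. End the stage then. After the last stage, send all leaders to $0$.

The resulting execution is admissible with adversary set $\mathcal A$. It has $\Delta=0$ and $J_i\ge\delta(\nu K-1)$.

In phase $s$, a leader outside $B_s\cup C_s$ moves at most $K$ times. Any other leader is sent to at most one of the two points, so it moves at most once. Every behaving leader thus has effort at most $\delta(\rho\nu K+\nu+1)$. Letting $K\to\infty$ proves the claim. ∎

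When $r\le3F$, three sets of size at most $F$ can cover $r$ leaders. This familiar partition gives $\rho=0$ on a graph with one follower level, which is why we assume $r\ge3F+1$.

To apply Lemma 2 we need small graphs that have many suitable $F$-local sets. Let $T$ be a finite set. A *scheme of arity $a$* is a finite acyclic system of nodes, each labeled by a subset of $T$, with these properties:

- Each node is terminal or has a list of $a$ children.
- Each element of a nonterminal node's label is missing from the label of at most one child in its list.
- Some nonterminal node, the root, has label $T$.

Given a nonempty set $\Pi\subseteq T\times T$, the *load* of the scheme is the largest fraction of pairs in $\Pi$ that have both entries in one terminal label.

Recursion by omitting one part at a time is due to Baker and Pixley [12] and Hirt and Maurer [13]; see also [14]. Our task is to make the number of nodes small relative to the load.

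**Lemma 3.** Let $r\le(a+1)F$. A scheme of arity $a$ with $s$ nodes, $s_0$ terminals and load at most $\rho$ yields an RDAG with parameter $r$ that has $rs+F$ agents, $rs_0+F$ leaders and $\Gamma\ge1/\rho$.

*Proof.* Replace each node by $r$ agents carrying its label. The agents of terminal nodes are leaders. Add a set $\mathcal A$ of $F$ further leaders, labeled $T$.

For each nonterminal node, choose $r-F$ distinct agents from its children, at most $F$ for each entry of its list. Every agent of the node has these agents and $\mathcal A$ as its in-neighbors. Assign levels by the length of the longest path from a leader. The $r$ agents of a node share a level, so this is an RDAG with parameter $r$.

For $x\in T$, let $B_x$ be the set of agents whose label omits $x$. The second property of a scheme makes $B_x$ an $F$-local set. It contains no agent of the root. A leader lies outside $B_x\cup B_y$ exactly when its label contains both $x$ and $y$. Apply Lemma 2 to an agent of the root and the pairs $(B_x,B_y)$ for $(x,y)\in\Pi$. ∎

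Our schemes are built from half-open dyadic subintervals of $[0,1)$. A *$q$-state of order $d$* is a set of $q$ disjoint dyadic intervals with lengths in $\{2^{-d},2^{-d-1}\}$, at least one of which has length $2^{-d}$. Its $q+1$ *children* are obtained by halving its leftmost longest interval and then deleting one of the resulting $q+1$ intervals.

**Lemma 4.** For every $q\ge1$:

1. Some $q$-state of order $d_0=\lfloor\log_2q\rfloor$ covers $[0,1)$.
2. A child of a state of order $d$ is a $q$-state of order $d$ or $d+1$ with smaller total length. Each point of the state is missing from exactly one child.
3. A state of order $d$ has total length at most $q2^{-d}$. There are at most $(3e2^d/q)^q$ such states.

*Proof.* For the first claim, take the $2^{d_0}$ intervals of length $2^{-d_0}$ and halve $q-2^{d_0}$ of them. The second claim and the length bound follow from the definition. There are $3\cdot2^d$ intervals of the two permitted lengths, and $\binom{3\cdot2^d}{q}\le(3e2^d/q)^q$. ∎

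**Theorem 2.** Let $j\ge1$ be an integer.

(a) If $r\le(2j+2)F$ and $n\ge3r$, then
$$G(n)\ge\frac1{268}\Big(\frac n{3r}\Big)^{1/j}.$$

(b) If $r\le(2j+3)F$, there is $c>0$, depending only on $r$ and $j$, such that for all large $n$ and $\lambda$,
$$G(n)\ge c\Big(\frac n{\log n}\Big)^{1/j},\qquad G_{\mathcal L}(\lambda)\ge c\,\lambda^{1/j}.$$

*Proof.* For an integer $M$, let $T_M$ be the set of dyadic intervals of length $2^{-M-1}$. A state of order at most $M$ is labeled by the elements of $T_M$ that it covers.

*(a)* Put $x=(n/3r)^{1/j}/67$. We must show that $G(n)\ge x/4$. An RDAG with $2r$ agents exists, and Lemma 2 with all sets empty gives $\Gamma\ge1$. So we may assume $x\ge4$.

Let $q=2j$, and take the largest $M$ with $g:=(2^M/q)^2\le x$. Then $g>x/4\ge1$, so $M>d_0$.

The nodes are the $q$-states of order at most $M$, and those of order $M$ are terminal. By Lemma 4 this is a scheme of arity $2j+1$. For $\Pi=T_M\times T_M$, its load is at most $(q2^{-M})^2=1/g$. The number of nodes is at most
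$$2(3e2^M/q)^q=2(9e^2g)^j\le2(67x)^j=\frac{2n}{3r}.$$
Lemma 3 gives an RDAG with at most $2n/3+F\le n$ agents and $\Gamma\ge g$.

*(b)* We now need arity $2j+2$. Taking $q=2j+1$ above would give only the exponent $2/(2j+1)$, so we run two smaller systems side by side.

Let $T$ consist of two disjoint copies of $T_M$. Let $\Pi$ consist of the pairs whose first entry is in the first copy and whose second entry is in the second.

A node is a pair $(X,Y)$ of $j$-states, of orders $d_X$ and $d_Y$. Its label is that of $X$ in the first copy together with that of $Y$ in the second. Its children are the pairs $(X',Y)$ and $(X,Y')$, where $X'$ is a child of $X$ and $Y'$ is a child of $Y$. There are $2j+2$ children, and each element of the label is missing from exactly one. The root is the pair of covering states. Take $M>2\lfloor\log_2j\rfloor$.

For the bound on $G(n)$, keep the nodes with $d_X+d_Y\le M$, and make those with $d_X+d_Y=M$ terminal. The load is at most
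$$(j2^{-d_X})(j2^{-d_Y})=j^22^{-M}.$$
The number of nodes is at most
$$\sum_{k=0}^M(k+1)\,(9e^22^k/j^2)^j=O(M2^{Mj}).$$
Take the largest $M$ for which this bound guarantees at most $n$ agents in Lemma 3. Then $2^{Mj}=\Omega(n/\log n)$ and $\Gamma\ge2^M/j^2$.

For the bound on $G_{\mathcal L}(\lambda)$, let the nonterminal nodes be those with $d_X,d_Y<M$. Replace a child with $d_X=M$ by a terminal labeled by $X$ and the whole second copy. This terminal depends only on $X$. Treat a child with $d_Y=M$ symmetrically. Enlarging the label of a terminal preserves the properties of a scheme.

There are now at most $2(3e2^M/j)^j$ terminals, and the load is at most $j2^{-M}$. Lemma 3 gives $O(2^{Mj})$ leaders and $\Gamma\ge2^M/j$. Choosing $M$ with $2^{Mj}=\Theta(\lambda)$ and at most $\lambda$ leaders completes the proof. ∎

**Corollary 1.** Fix $r$ and $F$ with $(2j+1)F<r\le(2j+3)F$, where $j\ge1$. Then $G_{\mathcal L}(\lambda)=\Theta(\lambda^{1/j})$ and $G(n)=n^{1/j-o(1)}$. If also $r\le(2j+2)F$, then $G(n)=\Theta(n^{1/j})$.

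*Proof.* Combine Theorems 1 and 2. ∎

**Corollary 2.** Fix $F$, and let $r=r(n)$ satisfy $3F+1\le r\le n/3$. Then $G(n)$ is bounded if and only if $r=\Omega(\log n)$.

*Proof.* If $r=\Omega(\log n)$, Theorem 1 applies with $j=\Omega(\log n)$, so $n^{1/j}=O(1)$. Otherwise $r=o(\log n)$ along a subsequence. On it, the bound of Theorem 2(a) with $j=\lceil r/(2F)\rceil$ tends to infinity. ∎

## IV. Stalled Followers

In this section the behaving leaders rest at $\tau_L=0$ from the start, as in [1]. A follower is *stalled* at a time step if its input is forced to zero, for example while it yields to other traffic. We allow finitely many stalls, at arbitrary times.

### A. Control Laws

We consider laws that use only the follower's own state and the observed states of its in-neighbors. All followers use the same law, and memory is allowed.

The in-neighbors of a follower are *$\eta$-parked at $z$* if they all stand still from now on, and all but at most $F$ of them are within $\eta$ of $z$.

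**Definition 3.** A law is *responsive* if it satisfies (R0) or (R1). Both conditions concern a follower that is no longer stalled, and must hold whatever its past.

- **(R0)** If its in-neighbors are $0$-parked at $z$, it reaches $z$ at some finite time.
- **(R1)** For every $\eta>0$ there is $\eta'>0$, depending only on $\eta$ and the in-degree, with the following property. If its in-neighbors are $\eta'$-parked at $z$, it comes within $\eta$ of $z$ at some finite time.

Every time-invariant memoryless law that achieves finite-time formation from all initial states on RDAGs with one follower level satisfies (R0). Indeed, it cannot distinguish parked in-neighbors from leaders of which at most $F$ are adversarial.

One such law is the *quorum law*. It applies $u_i=\operatorname{sat}(z-\tau_i)$ if at least $|\mathcal V_i|-F$ in-neighbors are at one point $z$, and $u_i=0$ otherwise.

The discrete-time law of [1] satisfies (R1). It applies $\operatorname{sat}(y-\tau_i)$, where $y$ is the mean of the in-neighbors that remain after the $F$ farthest are discarded. Put $\kappa=(r-F)/(r-3F)$ and $\varepsilon=\|\tau_i-z\|$. One of the $F+1$ farthest in-neighbors is within $\eta'$ of $z$, so every retained one is within $\varepsilon+\eta'$ of $\tau_i$. Hence
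$$\|y-z\|\le\eta'+\frac{2F}{r-F}\,\varepsilon .$$
With saturation factor $\gamma$, one step therefore reduces $\varepsilon$ by at least $\gamma(\varepsilon/\kappa-\eta')$. While $\varepsilon\ge2\kappa\eta'$, this is at least $\gamma\eta'$, and $\gamma$ stays bounded away from zero. So $\eta'=\eta/(2\kappa)$ suffices.

### B. Effort Analysis

We reduce the problem to a game on bits. Suppose a set $\mathcal A$ of $F$ adversarial leaders is contained in the in-neighborhood of every follower. Give each behaving agent an initial bit, with bit $0$ for the leaders. A *move* gives one follower a bit that is held by all but at most $F$ of its behaving in-neighbors.

**Lemma 5.** Suppose a finite sequence of moves changes the bit of follower $i$ exactly $K$ times. Then, for every responsive law and every $\delta>0$, some execution with resting behaving leaders and finitely many stalls has $\Delta\le\delta$ and $J_i\ge K\delta/2$.

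*Proof.* Represent the two bits by the points $0$ and $b$, where $\|b\|=\delta$. Start each behaving agent at the point of its bit.

Under (R0), put $\eta_l=0$ for all levels $l$. Under (R1), put $\eta_m=\delta/4$ and $\eta_{l-1}=\min\{\eta_l,\eta'(\eta_l)\}$, using the smallest $\eta'$ over the in-degrees that occur. Between moves we keep each behaving agent of $\mathcal S_l$ within $\eta_l$ of the point of its bit.

To move an agent $v\in\mathcal S_l$ to the point $z$, stall all followers and drive the adversaries to $z$. Then release $v$ alone. If this situation lasted forever, the in-neighbors of $v$ would be $\eta_{l-1}$-parked at $z$. So $v$ comes within $\eta_l$ of $z$ in finite time, and we stall it again.

Each change of bit costs at least $\delta/2$. After the last move, release all followers. ∎

**Theorem 3.** For every $r\ge3F+1$ and every integer $M\ge1$, there is an RDAG with parameter $r$ and at most $2r+5Mr^2/F$ agents with the following property. For every responsive law and every $\delta>0$, some execution with resting behaving leaders, finitely many stalls and $\Delta\le\delta$ has a behaving follower with
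$$J_i\ge(1+F/r)^{M-1}\delta .$$

*Proof.* **The graph.** Let $q=\lceil(r-F)/F\rceil$, so $3\le q<r/F$. The graph consists of $\mathcal A$ and of blocks of $r$ agents. The block $g_0$ contains the behaving leaders. For $k=1,\dots,M$, stage $k$ has a gate block $g_k$ and $q$ parallel chains of four blocks,
$$g_{k-1}\to w_1\to w_2\to w_3\to w_4\to g_k .$$
Every follower listens to $\mathcal A$. The agents of a chain block also listen to $r-F$ agents of the preceding block. The agents of $g_k$ also listen to $r-F$ agents of the blocks $w_4$, at most $F$ from each. This is an RDAG with $F+r+Mr(4q+1)\le 2r+5Mr^2/F$ agents.

We move whole blocks, one agent at a time. A chain block may copy its predecessor. A gate may take a bit held by $q-1$ of its predecessors. A *pulse* of a gate is a change $0\to1\to0$.

**Storing pulses.** Say that a chain has *charge* $0$, $1$ or $2$ when $(w_1,w_2,w_3,w_4)$ is $0000$, $0010$ or $1010$, respectively. Initially every gate holds $0$ and every chain has charge $1$.

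While $g_{k-1}=0$, the pattern $1000$ can be *shifted* to $0010$ by the moves $w_2\leftarrow1$, $w_3\leftarrow1$, $w_1\leftarrow0$, $w_2\leftarrow0$. This gives two operations on stage $k$.

- *Recharge.* Suppose all charges are at most $1$. During a pulse of $g_{k-1}$, set every $w_1$ to $1$. After the pulse, shift where needed. Every charge rises by one.
- *Fire, omitting chain $s$.* Suppose $g_{k-1}=0$ and the other $q-1$ chains have positive charge. In those chains set $w_4\leftarrow1$, and then set $g_k\leftarrow1$. In the same chains set $w_3\leftarrow0$ and $w_4\leftarrow0$, and then set $g_k\leftarrow0$. Shift where needed. The gate $g_k$ has pulsed, and those $q-1$ charges have dropped by one.

**Multiplying pulses.** Start with all charges equal to $1$. For $s=1,\dots,q-1$, fire omitting chain $s$, and then recharge at the next pulse of $g_{k-1}$. Before each recharge all charges are at most $1$. After step $s$, the first $s$ chains have charge $2$ and the others have charge $1$. After step $q-1$, fire once more, omitting chain $q$. All charges are again $1$, and the cycle repeats.

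Moves in stage $k$ do not affect which moves are allowed in earlier stages. They can therefore be inserted into any sequence in which $g_{k-1}$ pulses $P_{k-1}$ times. The gate $g_k$ fires once before each of these pulses, once more for each completed cycle, and once at the end. Thus
$$P_k=P_{k-1}+\Big\lfloor\frac{P_{k-1}}{q-1}\Big\rfloor+1\ge\frac q{q-1}P_{k-1},\qquad P_0=0 .$$
Hence $P_1=1$ and $P_M\ge(1+F/r)^{M-1}$. Apply Lemma 5 to an agent of $g_M$, with $K=2P_M$. ∎

A sum-of-distances potential, of the kind used for online migration problems, shows that exponential growth is also attainable.

**Proposition 1.** With resting behaving leaders and arbitrary stalls, the quorum law satisfies $J_i\le(\kappa+\dots+\kappa^l)\Delta$ for every behaving $i\in\mathcal S_l$.

*Proof.* Let $H$ be the set of behaving in-neighbors of $i$, let $h=|H|\ge r-F$, and put $\Phi=\sum_{v\in H}\|\tau_i-\tau_v\|$. When $i$ moves, it moves straight toward all but at most $F$ members of $H$. Its step therefore lowers $\Phi$ by at least $(h-2F)\|u_i\|$. A step of $v\in H$ raises $\Phi$ by at most $\|u_v\|$. Summing over time gives
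$$(h-2F)J_i\le h\Delta+\sum_{v\in H}J_v .$$
So $J_i\le\kappa(\Delta+\max_{v\in H}J_v)$, and induction on $l$ completes the proof. ∎

For fixed $r$ and $F$, the best worst-case effort of a responsive law is therefore $2^{\Theta(n)}\Delta$. The restriction to sensing-only laws matters. The proof of (1) is unaffected by stalls, so Algorithm 1, which relays messages, has $J_i\le\Delta$ in this setting.

## V. Example

For $r=3F+1$, a smaller construction matches the rate $\kappa=2F+1$ of Proposition 1. It is a cascade of twisted-ring counters.

Put $h=2F+1$. There are $r$ leaders, of which $F$ form $\mathcal A$. Each of the levels $\mathcal S_1,\dots,\mathcal S_m$, where $m\ge2$, has $2h$ agents indexed modulo $2h$. Level $1$ listens to all the leaders. In a later level, agents $0,\dots,h-1$ listen to the even agents of the preceding level, and the remaining agents listen to the odd ones. All of them also listen to $\mathcal A$.

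A level *shows* the integer $c$ if its agents with bit $1$ are exactly $c-h+1,\dots,c$ modulo $2h$. Among its $h$ agents with the parity of $c$, exactly $F+1$ then hold $1$. Among the other $h$, exactly $F+1$ hold $0$.

To advance a level from $c-1$ to $c$, agent $c$ must take bit $1$ and agent $c-h$ must take bit $0$. Agent $c$ listens to the agents with the parity of $\lfloor c/h\rfloor$, and agent $c-h$ listens to the others. Both moves are therefore allowed when the preceding level shows $\lfloor c/h\rfloor$.

Let $c$ run from $0$ to $h^{m-1}-1$. Keep level $l$ showing $\lfloor c/h^{m-l}\rfloor$, updating the levels in increasing order. Level $1$ never moves. Agent $1$ of level $m$ changes its bit whenever $c\equiv1\pmod h$, which happens $h^{m-2}$ times. By Lemma 5, every responsive law can be forced to spend
$$J_i\ge\tfrac12(2F+1)^{m-2}\Delta .$$

For instance, take $F=5$ and $r=16$, the values simulated in [1], and take $m=8$. The graph has 192 agents. With five adversaries and suitably timed stalls, one follower travels more than 885,000 times the initial diameter.

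## VI. Conclusion

When leaders may move separately before settling, the optimal worst-case gain on RDAGs grows with the network size with exponent $1/j$, where $j$ is the largest integer with $(2j+1)F<r$. For fixed $F$, logarithmic in-degree is necessary and sufficient to stop this growth. When followers can be stalled, responsive laws have exponential worst-case effort even though the leaders rest.

For $(2j+2)F<r\le(2j+3)F$, our bounds on $G(n)$ differ by a factor $(\log n)^{1/j}$, and we have not closed this gap. The exact gain of a given graph also remains open.
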